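# Minimax rates for relative density functionals and an efficient plug-in bandwidth selector

Claude

*Autonomous unpublished manuscript*

**Abstract** Plug-in bandwidths for a relative density $r$ depend on the functionals $\theta_k=\int (r^{(k)})^2$. We find the order of their minimax root mean squared error for all sizes $m$ and $n$ of the comparison and reference samples. The reference distribution is only assumed continuous, and $r$, extended by zero, ranges over a sufficiently large ball of bounded functions with Sobolev smoothness $s>k$. The answer is the one-sample rate for the smaller sample, except when $k=0$ and $s<1/4$. In that case the rate for a known reference distribution requires $n\gtrsim m^{2/(4s+1)}$, and the error is of order $(n\log n)^{-2s}$ even if the comparison distribution is known exactly. For $s>17/4$ and proportional sample sizes, we also select the AMISE-optimal bandwidth at relative rate $m^{-1/2}$ with the smallest possible asymptotic variance.

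**Keywords** Chi-square divergence · Information bound · Ranks · Smoothing parameter · Two-sample problem

## 1 Introduction

Many studies in medicine and the social sciences compare a population with a reference population. Let $X$ and $X_0$ be the two measurements, with distribution functions $F$ and $F_0$. The relative density $r$ is the density of $F_0(X)$. It does not depend on the measurement scale, and $r(1-t)$ is the slope of the ROC curve at $t$. Kernel estimators of $r$ were studied by Ćwik and Mielniczuk (1993) and Molanes-López and Cao (2008), and adaptive projection estimators by Chagny and Lacour (2015).

Write $C(\varphi)=\int\varphi^2$ and $\theta_k=C(r^{(k)})$. For $m$ observations of $X$, $n$ observations of $X_0$ and a kernel $K$ with second moment $d_K$, the asymptotic mean integrated squared error (AMISE) in Molanes-López and Cao (2008) is minimized by

$$h_{\rm AMISE}=\left\{\frac{C(K)}{d_K^2\,\theta_2}\left(\frac1m+\frac{\theta_0}{n}\right)\right\}^{1/5}.\tag{1}$$

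Their selectors rest on kernel estimates of $\Psi_{2k}=(-1)^k\theta_k$, and their simulations show that $m$ and $n$ do not act symmetrically. This suggests a question that seems not to have been studied: how many observations from each population does it take to estimate $\theta_k$?

If $F_0$ is known, this is a one-sample problem. Bickel and Ritov (1988) found its optimal rate (see also Birgé and Massart 1995), and Fan and Marron (1992) found the information bound for bandwidth selection. Two-sample results are available for divergences, which include the chi-square divergence $\theta_0-1$. Krishnamurthy et al. (2014) and Berrett and Samworth (2023) assume that both underlying densities are smooth. Holzmann and Meister (2026) need smoothness only of the density ratio, and in dimension one they reach the parametric rate above smoothness $1/2$. Rank approximations to divergences are studied by Stein and de Frutos (2026). We know of no minimax rates for $\theta_k$ under smoothness of $r$ alone, and of no information bound for (1).

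Section 2 gives the minimax rates and estimators attaining them. Section 3 deals with efficiency and bandwidth selection. The proofs are collected in Sect. 4.

## 2 Estimation of relative density functionals

### 2.1 Minimax rates

We observe independent random samples $X_{01},\dots,X_{0n}$ from $F_0$ and $X_1,\dots,X_m$ from $F$, with $m,n\ge2$. Put $N=\min(m,n)$. Extend $r$ by zero outside $[0,1]$ and define

$$\nu(d\omega)=\frac1{2\pi}\left|\int e^{\mathrm i\omega t}r(t)\,dt\right|^2d\omega,\qquad \|r\|_{H^s}^2=\int(1+\omega^2)^s\,\nu(d\omega).$$

Then $\theta_k=\int\omega^{2k}\nu(d\omega)$. We use the following conditions.

(F1) $F_0$ is continuous and $F=R\circ F_0$, where $R$ is a distribution function on $[0,1]$ with density $r$.

(R1) $\|r\|_\infty\le A$ and $\|r\|_{H^s}\le A$.

For $s>1/2$, (R1) makes $r$ vanish at $0$ and $1$, as do the conditions for functional estimation in Molanes-López and Cao (2008). Constants implied by $\lesssim$, $\asymp$ and $O$ may depend on $k$, $s$, $A$ and the kernel.

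Define

$$\mathcal M_k(m,n)=\inf_{\check\theta}\ \sup\ \{E(\check\theta-\theta_k)^2\}^{1/2},$$

where the infimum is over all estimators and the supremum is over all pairs $(F_0,F)$ satisfying (F1) and (R1). We allow $m=\infty$, meaning that the estimator may use $F$ itself.

**Theorem 1** *Let $k\ge0$ be an integer, let $s>k$, and let $A$ exceed a constant depending only on $s$. The following hold uniformly in $2\le m\le\infty$ and $2\le n<\infty$.*

(i) *If $k\ge1$, or if $k=0$ and $s\ge1/4$, then*

$$\mathcal M_k(m,n)\asymp N^{-1/2}+N^{-4(s-k)/(4s+1)}.$$

(ii) *If $k=0$ and $s<1/4$, then*

$$\mathcal M_0(m,n)\asymp N^{-4s/(4s+1)}+(n\tau)^{-2s},\qquad \tau=\log\left(e+\frac{N^2}{n^{1+4s}}\right).$$

*Remark 1* In case (i), the rate available with known $F_0$ is attained exactly when $n\gtrsim m$. In case (ii) it is attained exactly when $n\gtrsim m^{2/(4s+1)}$, which is almost $m^2$ for small $s$. Additional comparison observations cannot make up for a short reference sample, since in case (ii)

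$$\mathcal M_0(n,n)\asymp\mathcal M_0(\infty,n)\asymp(n\log n)^{-2s}.$$

Thus, starting from equal sample sizes, learning $F_0$ improves the exponent, while learning $F$ gains at most a constant factor. The lower bound with known $F$ uses relative densities that vanish on part of $[0,1]$. It is not claimed for classes bounded away from zero.

### 2.2 A corrected kernel estimator

Let $F_{0n}$ be the empirical distribution function of the reference sample, and put $D_{ij}=|F_{0n}(X_i)-F_{0n}(X_j)|$. Angle brackets denote an average over the $m(m-1)$ ordered pairs $i\ne j$. For a kernel $L$ and a pilot bandwidth $g$ we assume:

(K1) $L\in C^{2k+3}(\mathbb R)$ is even, is supported in $[-1,1]$ and has integral one. For some $\beta\ge2$, $\int x^jL(x)\,dx=0$ for all integers $1\le j<\beta$.

(B1) $1/N\le g\le1$.

With $L_g=g^{-1}L(\cdot/g)$, $W=(-1)^kL_g^{(2k)}$ and $v(p)=p(1-p)$, define

$$\hat\theta_k(g)=\left\langle W(D_{ij})-\frac{v(D_{ij})}{2n}W''(D_{ij})\right\rangle.\tag{2}$$

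The second term removes the leading bias caused by $F_{0n}$, without a preliminary estimate of $\theta_0$. For comparison, the estimator of Molanes-López and Cao (2008) is $\hat\Psi_{2k}(g)=(-1)^km^{-2}\sum_{i,j}W(D_{ij})$.

Put $U_l=F_0(X_{0l})$, $V_j=F_0(X_j)$, $\psi_g=W*r$ and $H_{k,g}(u)=2\int_0^u r\psi_g'$. For a random variable $Z$, write $\|Z\|=(EZ^2)^{1/2}$.

**Theorem 2** *Assume (F1), (R1) with $s\ge\max(k,1)$, (K1) and (B1). Then*

$$\hat\theta_k(g)=\int r\psi_g+\Lambda+\Xi+\mathcal E,$$

*where*

$$\Lambda=\frac2m\sum_{j=1}^m\{\psi_g(V_j)-E\psi_g(V_j)\}-\frac1n\sum_{l=1}^n\{H_{k,g}(U_l)-EH_{k,g}(U_l)\},$$

*the term $\Xi$ is centred and uncorrelated with $\Lambda$, and*

$$\operatorname{Var}\Xi=\frac{2C(L^{(2k)})}{g^{4k+1}}\int\left(\frac rm+\frac{r^2}n\right)^2\{1+O(g^{1/2})\},\qquad \|\mathcal E\|\lesssim g^{-2k}(Ng)^{-3/2}.$$

*The standard deviation of $(-1)^k\hat\Psi_{2k}(g)-(1-1/m)\hat\theta_k(g)$ satisfies the same bound as $\|\mathcal E\|$.*

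*Remark 2* Suppose also that $s\ge\ell=2k$, $m/n\to\lambda\in(0,\infty)$, $g\to0$ and $mg^2\to\infty$. Then

$$\operatorname{Var}\hat\Psi_\ell(g)=\frac{2C(L^{(\ell)})}{m^2g^{2\ell+1}}\int(r+\lambda r^2)^2\,\{1+o(1)\}+O(m^{-1}).$$

The variance formula that ends the proof of Theorem 2 in Molanes-López and Cao (2008) has $\int r^2$ in place of this integral. By Jensen's inequality the correct constant is larger by a factor of at least $(1+\lambda\theta_0)^2$, hence at least four for equal sample sizes. A remainder in their mean squared error statement absorbs the difference, and their pilot bandwidth is unaffected. With that pilot, $\hat\Psi_4$ has standard deviation of exact order $m^{-5/14}$.

### 2.3 An estimator based on near ties

Case (ii) of Theorem 1 requires a resolution finer than the spacing $1/n$ of the ranks. We obtain it by extrapolating from the frequencies of small rank differences:

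$$S_z=\frac{n+1}2\big\langle 1\{nD_{ij}=z\}\big\rangle,\qquad \tilde\theta_0(d)=\frac1d\sum_{z=0}^{d-1}(-1)^z\binom{d+1}{z+2}S_z.$$

For $d=1$ this counts ties among the $F_{0n}(X_j)$, and is equivalent to the statistic of Dixon (1940).

**Theorem 3** *Assume (F1) and (R1) with $0<s\le1/2$. For integers $1\le d\le n$,*

$$\|\tilde\theta_0(d)-\theta_0\|\lesssim(nd)^{-2s}+d\,2^d\sqrt n/N.$$

*Remark 3* Logarithmic gains from polynomials of growing degree, and lower bounds from priors with equal moments, are known for large discrete alphabets (Wu and Yang 2016). The closest such work is Han et al. (2020), which treats the discrete chi-square divergence. We borrow both ideas.

## 3 Bandwidth selectors

Define

$$H_k=\sum_{j=0}^{2k}(-1)^{k+j}r^{(j)}r^{(2k-j)}.$$

In particular, $H_0=r^2$ and $H_2=2rr^{(4)}-2r'r'''+(r'')^2$. Let $U$ be uniform on $[0,1]$ and let $V$ have density $r$. We need one more condition.

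(B2) $Ng^{\max(4k+1,2)}\to\infty$ and $Ng^{2\gamma}\to0$, where $\gamma=\min\{\beta,2(s-k)\}$.

**Theorem 4** *Fix $(F_0,F)$ satisfying (F1) and (R1), and let $m/n\to\lambda\in(0,\infty)$.*

(i) *If $s\ge1$, $s>2k+1/4$, and (K1) and (B2) hold, then $\sqrt m\{\hat\theta_k(g)-\theta_k\}$ is asymptotically normal with mean zero and variance*

$$4\operatorname{Var}r^{(2k)}(V)+\lambda\operatorname{Var}H_k(U).$$

(ii) *If $s>17/4$ and $\hat h$ is obtained by inserting such estimators of $\theta_0$ and $\theta_2$ in (1), then $\sqrt m(\hat h/h_{\rm AMISE}-1)$ is asymptotically normal with mean zero and variance*

$$\frac4{25}\operatorname{Var}\left\{\frac{r^{(4)}(V)}{\theta_2}-\frac{\lambda r(V)}{1+\lambda\theta_0}\right\}+\frac\lambda{25}\operatorname{Var}\left\{\frac{H_2(U)}{\theta_2}-\frac{\lambda r^2(U)}{1+\lambda\theta_0}\right\}.\tag{3}$$

*In the model defined by (F1) and $r\in H^s$, no regular estimator has a smaller asymptotic variance in either problem.*

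The definition of $\hat h$ is immaterial on the event that an estimate is not positive, since its probability tends to zero.

*Remark 4* Condition (B2) can be met without knowing $s$. Take $\beta=2k+2$. For $k=0$ take $g=N^{-1/3}$. For $k\ge1$ take $g=c_NN^{-1/(4k+1)}$, where $c_N\to\infty$ more slowly than every power of $N$.

*Remark 5* Setting $\lambda=0$ in (3) gives the constant of Fan and Marron (1992). Our target is the bandwidth (1). We make no claim about the minimizer of the exact MISE or about small samples.

## 4 Proofs

We begin with three lemmas. The *word* of the data is the sequence of sample labels read in increasing order of the observations. Its law depends only on $r$.

**Lemma 1** *Let $r\in H^{2k}$ be a density supported in $[0,1]$. Let $\alpha_0,\alpha_1\in C^\infty[0,1]$ satisfy $\int\alpha_0=\int\alpha_1r=0$. For the densities $f_0=1+\epsilon_0\alpha_0$ and $f=r(1+\epsilon_1\alpha_1)$ on $[0,1]$, the functional $\theta_k$ is smooth in $(\epsilon_0,\epsilon_1)$ near the origin. At the origin,*

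$$\partial_{\epsilon_0}\theta_k=-\int H_k\alpha_0,\qquad \partial_{\epsilon_1}\theta_k=2\int\psi\,\alpha_1r,\qquad\text{where }\psi=(-1)^kr^{(2k)}.$$

**Lemma 2** *There is an absolute constant $c>0$ with the following property. For each integer $d\ge2$, there are probability measures $\pi_+$ and $\pi_-$ on $[1,d^2]$ with equal moments up to order $d$ and $\int y^{-1}d(\pi_+-\pi_-)\ge c$.*

**Lemma 3** *For finite $m$, restricting the infimum in $\mathcal M_0(m,n)$ to functions of the word does not change its value.*

*Proof of Lemma 1* Smoothness follows from

$$\theta_k=\int_0^1\{(f_0^{-1}\partial_x)^k(f/f_0)\}^2f_0\,dx.$$

First let $r\in C_c^\infty(0,1)$, and put $G(t)=\int_0^t\alpha_0$. The derivatives of $(f/f_0)\circ F_0^{-1}$ at the origin are $-(rG)'$ and $r\alpha_1$. The sum obtained by differentiating $H_k$ telescopes to $H_k'=2r\psi'$. Hence

$$\partial_{\epsilon_0}\theta_k=-2\int\psi(rG)'=\int H_k'G=-\int H_k\alpha_0.$$

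The other formula is immediate. Both sides of each formula are quadratic forms in $r$ that are continuous on $H^{2k}$, so the general case follows by approximation. □

*Proof of Lemma 2* Take the $d+2$ nodes $\mathcal Y=\{2,3\}\cup\{1,4,\dots,d^2\}$. Put $P(x)=\prod_{y\in\mathcal Y}(1-x/y)$ and $w_y=-1/P'(y)$. Lagrange interpolation gives $\sum w_yy^j=0$ for $0\le j\le d$. The partial fraction expansion of $1/P$, evaluated at zero, gives $\sum w_y/y=1$. Moreover,

$$|P'(j^2)|=\frac{|(1-j^2/2)(1-j^2/3)|}{2j^2}\,\frac{(d-j)!\,(d+j)!}{(d!)^2}\gtrsim j^2.$$

Also $|P'(2)|,|P'(3)|\gtrsim1$, because $\prod_{j\ge1}(1-x/j^2)$ converges to a nonzero limit at $x=2,3$. Thus $\sum|w_y|\lesssim1$. The positive and negative parts of $w$ have equal mass, and normalizing them gives $\pi_\pm$. □

*Proof of Lemma 3* We use Ramsey's theorem, as Moran et al. (1985) did for decision trees. Take any estimator, truncated to $[0,A]$, and fix $\epsilon>0$.

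Given a word $w$ and a set $I$ of $m+n$ positive integers, place one uniform observation in each $[i,i+1]$, $i\in I$. Label the observations by $w$ and order each sample at random. Let $t(I,w)$ be the resulting mean of the estimator. Colour $I$ by the vector $(\lfloor t(I,w)/\epsilon\rfloor)_w$. There are finitely many colours, so all such subsets of some infinite set $I_*$ have the same colour. On these subsets, $t(I,w)$ is within $\epsilon$ of a function $t(w)$.

Fix $r$, and let $F_0$ be uniform on the union of the first $M$ intervals indexed by $I_*$. Let $r_M$ be obtained by averaging $r$ over $M$ equal cells. Replacing $r$ by $r_M$ changes the law of the data by at most $m\|r-r_M\|_1=o(1)$ in total variation, as $M\to\infty$. Under $r_M$ the observations are uniform within their intervals, and these intervals are distinct with probability tending to one. Conditioning on the occupied intervals and the word, Jensen's inequality shows that the maximal risk of the estimator is at least $\|t(w)-\theta_0\|-\epsilon$. This holds for every $r$. □

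We shall repeatedly use Hoeffding's variance bound for a symmetric kernel $\kappa$:

$$\operatorname{Var}\langle\kappa(V_i,V_j)\rangle\lesssim m^{-1}E\{E(\kappa\mid V_1)^2\}+m^{-2}E\kappa^2.\tag{4}$$

*Proof of Theorem 2* We have $|r(x)-r(y)|\le A|x-y|^{1/2}$ on $\mathbb R$. For $j\le3$, the function $W^{(j)}$ is supported in $[-g,g]$ and is $O(g^{-2k-1-j})$. Put $\delta=g^{-2k}(Ng)^{-3/2}$.

For a pair $(i,j)$, let $p=|V_i-V_j|$ and $\xi(u)=1\{u\text{ lies between }V_i\text{ and }V_j\}-p$. Write

$$\Delta=D_{ij}-p=\frac1n\sum_l\xi(U_l),\qquad Q=\frac1{n^2}\sum_{l\ne l'}\xi(U_l)\xi(U_{l'}).$$

Since $\Delta^2=Q+v(p)/n+(1-2p)\Delta/n$, the summand in (2) equals

$$W(p)+W'(p)\Delta+\tfrac12W''(p)Q+e_{ij},\tag{5}$$

where

$$e_{ij}=\{W(D_{ij})-W(p)-W'(p)\Delta-\tfrac12W''(p)\Delta^2\}+\frac{(1-2p)W''(p)\Delta}{2n}-\frac{(vW'')(D_{ij})-(vW'')(p)}{2n}.$$

We first bound $\langle e_{ij}\rangle$. Given $p$, the variable $nD_{ij}$ is binomial with parameters $(n,p)$. If $p\le2g$, then

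$$|e_{ij}|\lesssim g^{-2k-1}\{|\Delta|^3g^{-3}+|\Delta|(ng^2)^{-1}\},\qquad E(\Delta^6\mid p)\lesssim(g/n)^3.$$

If $p>2g$, then $|e_{ij}|\lesssim g^{-2k-1}1\{D_{ij}\le p/2\}$, and this event has conditional probability at most $e^{-np/8}$. Hence $E(e_{ij}^2\mid p)^{1/2}\le b(p)$ for a function $b$ with $\int b\lesssim\delta$ and $\sup b\lesssim\delta/g$. Minkowski's inequality, applied conditionally on the $V_j$, and (4) give

$$\|\langle e_{ij}\rangle\|\le\|\langle b(p)\rangle\|\lesssim\delta.$$

We now decompose the averages of the other three terms in (5).

The average of $W(p)$ is the sum of $\int r\psi_g$, the first sum in $\Lambda$, and a degenerate U-statistic $\Xi_1$. The kernel of $\Xi_1$ is $W(x-y)+O(g^{-2k})$, because $\|W\|_1\lesssim g^{-2k}$.

The average of $W'(p)\Delta$ is a two-sample U-statistic with kernel

$$\kappa(x,y,u)=W'(x-y)\{1(u\le x)-1(u\le y)-(x-y)\},$$

which has mean zero in $u$. As $W'$ is odd, its projection on $u$ is $2\int_u^1r\psi_g'$ plus a constant. This gives the second sum in $\Lambda$.

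To find the projection on $(x,u)$, integrate against $r(y)\,dy$. The part containing the factor $x-y$ contributes $O(g^{-2k})$. In the other part, $u$ lies between $x$ and $y$ and $|x-y|\le g$, so we may replace $r(y)$ by $r(u)+O(g^{1/2})$. The result is

$$-r(u)W(x-u)+O(g^{-2k-1/2})1\{|x-u|\le g\}+O(g^{-2k}).$$

After centring in both variables this becomes a kernel $\kappa_2$ within $O(g^{-2k})$ of $-r(u)W(x-u)$ in $L^2$. It contributes $\Xi_2=2(mn)^{-1}\sum_{j,l}\kappa_2(V_j,U_l)$. The remaining Hoeffding component has variance

$$O\{E\kappa^2/(m^2n)\}=O\{g^{-4k-2}/(m^2n)\}=O(\delta^2).$$

The average of $\frac12W''(p)Q$ has conditional mean $\Xi_3=n^{-2}\sum_{l\ne l'}\kappa_3(U_l,U_{l'})$ given the reference sample. Here

$$\kappa_3(u,u')=\iint_{y<x}W''(x-y)\,\xi(u)\xi(u')\,r(x)r(y)\,dx\,dy$$

is degenerate, and $\xi$ refers to the interval $(y,x]$. On expanding $\xi(u)\xi(u')$, the terms containing $p$ contribute $O(g^{-2k})$. For $u<u'$ we have $\int_{y<u}\int_{x\ge u'}W''(x-y)\,dx\,dy=W(u'-u)$. The same replacement as before shows that $\kappa_3$ is within $O(g^{-2k})$ of $r(u)r(u')W(u-u')$ in $L^2$. Since $E(Q^2\mid p)\le2p^2/n^2$, (4) and Minkowski's inequality bound the expected conditional variance by a constant times

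$$g^{-4k-2}/(mn^2)+g^{-4k-3}/(m^2n^2)\lesssim\delta^2.$$

The terms $\Lambda,\Xi_1,\Xi_2,\Xi_3$ are mutually orthogonal. For $j=1,2,3$, the squared norm of the kernel of $\Xi_j$ is

$$g^{-4k-1}C(L^{(2k)})\left\{\int r^{j+1}+O(g^{1/2})\right\}.$$

The three variances are obtained on multiplying by $2/\{m(m-1)\}$, $4/(mn)$ and $2(n-1)/n^3$, respectively. As $\int r^{j+1}\ge1$, this proves the expansion with $\Xi=\Xi_1+\Xi_2+\Xi_3$.

Finally, the difference in the last assertion is a constant plus $(1-1/m)\langle(vW'')(D_{ij})\rangle/(2n)$. Replacing $D_{ij}$ by $p$ costs $O(\delta)$ in $L^2$, by the argument used for $e_{ij}$. The resulting U-statistic has variance $O(\delta^2)$ by (4). □

Under the conditions of Theorem 2 we also have

$$\left|\int r\psi_g-\theta_k\right|\lesssim g^{\gamma},\qquad \|\Lambda\|\lesssim N^{-1/2}(1+g^{s-2k}).\tag{6}$$

Indeed, let $L^*$ be the Fourier transform of $L$. Then $\int r\psi_g=\int\omega^{2k}L^*(g\omega)\nu(d\omega)$ and $|1-L^*(\omega)|\lesssim|\omega|^\gamma$, which gives the first bound. Plancherel's identity gives $\|\psi_g\|_2\lesssim1+g^{s-2k}$. The identity

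$$H_{k,g}(u)=2r(u)\psi_g(u)-2\int_0^ur'\psi_g\tag{7}$$

then shows that the norm of $H_{k,g}$ in $L^2[0,1]$ is $O(\|\psi_g\|_2)$.

*Proof of Theorem 3* The density of $|V_1-V_2|$ is $2\rho$, where

$$\rho(p)=\int r(t)r(t+p)\,dt=\int e^{\mathrm i\omega p}\nu(d\omega)\le A.$$

Consequently $ES_z=E\rho(B_z)$, with $B_z\sim{\rm Beta}(z+1,n-z+1)$. The density of $nB_z$ and the ${\rm Gamma}(z+1,1)$ density are both bounded by $(1+1/n)x^ze^{-x(1-z/n)}/z!$. This function has integral $1+O\{(z+1)^2/n\}$ when $(z+1)^2\le n$. The two laws are therefore at total variation distance $O\{(z+1)^2/n\}$, a bound that is trivial for larger $z$. With $\zeta=(1-\mathrm i\omega/n)^{-1}$, we obtain

$$ES_z=\int\zeta^{z+1}\nu(d\omega)+O\{(z+1)^2/n\}.\tag{8}$$

Let $P_0,\dots,P_n$ be the masses that $r$ gives to the spacings of the $U_l$, with $P_l=0$ for other indices. Each is at most $A$ times a uniform spacing. Applying (4) conditionally on the reference sample, the expected conditional variance of $S_z$ is at most a constant times

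$$\frac{n^2}mE\sum_lP_l(P_{l-z}+P_{l+z})^2+\frac{n^2}{m^2}P(nD_{12}=z)\lesssim\frac1m+\frac n{m^2}.$$

Next consider the conditional mean of $S_z$, and delete $U_l$ while keeping the factor $n+1$. The indicator for a pair of points can change only if both lie within $z+1$ spacings of $U_l$. The conditional mean thus changes by $O(nT_l^2)$, where $T_l$ is a sum of at most $2z+2$ spacings. The rank of $U_l$ is independent of the spacings, so $ET_l^4\lesssim(z+1)^4/n^4$. By the Efron–Stein inequality the conditional mean has variance $O\{(z+1)^4/n\}$. Therefore

$$\operatorname{Var}S_z\lesssim(z+1)^4n/N^2.\tag{9}$$

The weights in $\tilde\theta_0(d)$ have absolute sum at most $2^{d+1}/d$, and

$$1-\frac1d\sum_{z=0}^{d-1}(-1)^z\binom{d+1}{z+2}\zeta^{z+1}=\frac1d\sum_{j=1}^d(1-\zeta)^j.$$

Since $|1-\zeta|\le1$ and $|1-\zeta|/|\zeta|=|\omega|/n$, the right side has modulus at most

$$\min\{1,2|\omega|/(nd)\}\le\{2|\omega|/(nd)\}^{2s}.$$

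Integrate against $\nu$ and use (8) and (9). □

*Proof of Theorem 1* We start with the upper bounds. For $k\ge1$, take $\beta\ge2(s-k)$ and $g=N^{-2/(4s+1)}$. Then $Ng^2\ge1$, and Theorem 2 and (6) give the error bound $O(N^{-1/2}+g^{2(s-k)})$.

Let $k=0$ and $s\le1/4$. If $N^2\ge n^{1+4s}$, then $\sqrt n/N\lesssim n^{-2s}e^{-\tau/2}$, and Theorem 3 with $d=\lceil\tau/2\rceil$ gives $O\{(n\tau)^{-2s}\}$. Otherwise $N=m$. Keep only $\lfloor m^{2/(1+4s)}\rfloor$ reference observations and take $d=1$, which gives $O(m^{-4s/(4s+1)})$. At $s=1/4$ both bounds are $O(N^{-1/2})$, and this covers all larger $s$. If $m=\infty$, simulate $n$ observations from $F$ and average the estimator over them.

For the lower bounds we use the method of two priors (Tsybakov 2009, Theorem 2.15). Suppose that two priors give laws of the data at total variation distance at most $1/2$. Suppose also that $\theta_k\le t$ under one and $\theta_k\ge t+\Delta$ under the other, each with probability at least $7/8$. Then $\mathcal M_k\gtrsim\Delta$.

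Fix a density $r_0\in C_c^\infty(0,1)$ equal to one on $[1/4,1/2]$. In Steps 1 and 2 we start from $(f_0,f)=(1,r_0)$ and perturb only the distribution of the smaller sample. These steps therefore apply when $m=\infty$.

**Step 1.** The function $r_0r_0^{(2k+1)}$ is not identically zero. Otherwise $r_0$ would be a polynomial on a component of $\{r_0>0\}$, vanishing to infinite order at its ends. So $H_k$ is not constant, and $\psi$ is not constant on $\{r_0>0\}$. Either derivative in Lemma 1 can thus be made nonzero. Two parameter values at distance $cN^{-1/2}$, with $c$ small, give $\mathcal M_k\gtrsim N^{-1/2}$.

**Step 2.** We adapt the construction of Bickel and Ritov (1988). Divide $[1/4,1/2]$ into $J=\lceil N^{2/(4s+1)}\rceil$ cells of length $T$, with left endpoints $x_i$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with integral zero. To the chosen density add

$$\epsilon\sum_i\sigma_i\varphi\{(x-x_i)/T\},\qquad \epsilon=cT^s,$$

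where the $\sigma_i$ are independent random signs. The chi-square divergence of the resulting mixture from the unperturbed law is at most

$$\cosh\{N\epsilon^2TC(\varphi)\}^J-1\le\exp\{O(N^2\epsilon^4T)\}-1.$$

This is small when $c$ is small.

The relative density is $r=r_0+\sum_i\varphi_{\epsilon\sigma_i}\{(\cdot-x_i)/T\}$. If $f$ is perturbed, then $\varphi_a=a\varphi$. If $f_0$ is perturbed, then $F_0$ maps each cell onto itself and $\varphi_a=(G_a^{-1})'-1$, where $G_a(x)=x+a\int_0^x\varphi$. In that case $\varphi_a=-a\varphi+O(a^2)$ in every $C^j$ norm.

In both cases $\varphi_a$ has integral zero and compact support in $(0,1)$. Interpolation between integer orders gives $\|r-r_0\|_{H^s}\lesssim\epsilon T^{-s}=c$, so (R1) holds. As $r_0$ is constant on the cells,

$$\theta_k(r)-\theta_k(r_0)=C\{(r-r_0)^{(k)}\}\gtrsim\epsilon^2T^{-2k}\asymp N^{-4(s-k)/(4s+1)}.$$

This proves (i) and gives the first term in (ii).

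**Step 3.** From now on $k=0$ and $s<1/4$. By Step 1 we may assume that $n$ is large. For an integer $2\le d\lesssim\log n$, put

$$J=\lceil180n/d\rceil,\qquad T=\frac1{2J},\qquad a=\frac{(nd)^{-s}}d,$$

so that $nT\le d/360$. Divide $[0,1/2]$ into $J$ blocks of length $T$, and regard each block as a circle. Draw $Y_1,\dots,Y_J$ independently, all from $\pi_+$ or all from $\pi_-$. In block $i$ take an arc $I_i$ of length $Ty_i$, where $y_i=Y_i/d^2$. For $\eta\in\{0,1\}$, define the density

$$r=\eta1_{[0,1/2]}+b+(2-\eta-a)1_{(1/2,1]},\qquad b=\sum_i\frac a{y_i}1_{I_i}.$$

Wherever the arcs are placed, $\|b\|_\infty\le ad^2\le1$, $\|b\|_1=a/2$, and $b$ has total variation at most $4Jad^2$. Hence

$$\|b(\cdot+x)-b\|_2^2\lesssim a^2d^2\min(1,Jd^2|x|).$$

Integration against $|x|^{-1-2s}dx$ bounds the squared Sobolev seminorm of $b$ by a constant times $a^2d^2(Jd^2)^{2s}\lesssim1$. These constants depend only on $s$, so (R1) holds for large $A$.

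Up to an additive constant common to both priors,

$$\theta_0=\frac{(nd)^{-2s}}{2J}\sum_{i=1}^J\frac1{Y_i}.$$

By Lemma 2 and Chebyshev's inequality, the priors separate $\theta_0$ by a multiple of $(nd)^{-2s}$ with probability tending to one. It remains to choose $d$ so that the two laws of the data are close.

**Step 4.** Let $n\le m\le\infty$. Take $\eta=0$ and $d=\lceil2\log n\rceil$, and start each arc at the left end of its block. We realize $r$ by distributions that are uniform within unit intervals, with the following masses.

| Interval | Mass under $F_0$ | Mass under $F$ |
|---|---|---|
| $[2i-2,2i-1]$, $1\le i\le J$ | $Ty_i$ | $aT$ |
| $[2i-1,2i]$, $1\le i\le J$ | $T(1-y_i)$ | $0$ |
| $[2J,2J+1]$ | $1/2$ | $1-a/2$ |

The distribution $F$ does not depend on the $Y_i$. Neither does the joint law of the numbers $q_i$ of reference observations in $[2i-2,2i]$. Given these numbers, the data depend on $y_i$ only through a binomial variable with parameters $(q_i,y_i)$. Its two mixture laws agree when $q_i\le d$. The total variation distance is therefore at most

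$$P(\max_iq_i>d)\le J(enT/d)^d\le Je^{-d}\to0.$$

Since $\tau\asymp\log n$ in this range, we obtain $\mathcal M_0\gtrsim(n\tau)^{-2s}$.

**Step 5.** Let $m<n$. If $m^2\le n^{1+4s}$, Step 2 already gives the required bound. Otherwise take $\eta=1$ and $d=\lceil\tau\rceil+d_0$, where $d_0$ is a large integer constant. Rotate the arcs independently and uniformly within their blocks. By Lemma 3 it suffices to compare the laws of the word.

Replace the samples by independent Poisson processes on $[0,1]$ with intensities $2n$ and $2mr$. With probability tending to one they contain at least $n$ and $m$ points. Deleting surplus letters at random then recovers the original word experiment.

Under either prior the words in different blocks are independent, and the word in $(1/2,1]$ carries no information. The reference and comparison counts $q_0,q_1$ in a block are independent Poisson variables with means $\mu_0=2nT$ and $\mu_1=2mT(1+a)$, whatever the arc. Note that $\mu_0+\mu_1\le d/60$.

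Given these counts, let $P_\pm$ be the two laws of the word in the block. Independently for each comparison point, we may regard it as *marked* and uniform on the arc with probability $a/(1+a)$, and as uniform on the block otherwise. We use two facts.

First, $P_+=P_-$ if $q_0+q_1<d$. To see this, fix the arc and make the point where the circle is cut uniform instead. The cut and the unmarked points of both samples fall in the arc independently with probability $y_i$. Given the marks and which points fall in the arc, the law of the word does not depend on $y_i$. Every word probability is thus a polynomial in $y_i$ of degree at most $q_0+q_1+1\le d$.

Second, if at most one point is marked, then the rotation makes all points independent and uniform. The word is then uniform under both priors. Consequently

$$\sum_w|P_+(w)-P_-(w)|\le q_1(q_1-1)a^2,\qquad \min_wP_\pm(w)\ge4^{-(q_0+q_1)}.$$

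Now use $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$, together with $q_1(q_1-1)\le2^{q_1}$ and $8e^2<60$. The squared Hellinger distance for one block is at most

$$\begin{aligned}
a^4E\big[\{q_1(q_1-1)\}^24^{q_0+q_1}1\{q_0+q_1\ge d\}\big]
&\le a^4e^{-2d}E\big[q_1(q_1-1)60^{q_0+q_1}\big]\\
&=a^4e^{-2d}(60\mu_1)^2e^{59(\mu_0+\mu_1)}\\
&\lesssim a^4m^2T^2e^{-d}.
\end{aligned}$$

Summing over the blocks gives $O(m^2n^{-1-4s}e^{-d})=O(e^{-d_0})$, with an absolute implied constant. For large $d_0$ and $n$, the total variation distance between the original word laws is therefore below $1/2$. As $d\asymp\tau$, this completes (ii). □

*Proof of Theorem 4* By Theorem 2, (6) and (B2), the bias, $\Xi$ and $\mathcal E$ are all $o(m^{-1/2})$ in $L^2$. Since $s\ge2k$, we have $\psi_g\to\psi$ in $L^2$. By (7), $H_{k,g}$ converges in $L^2[0,1]$ to the function $2r(u)\psi(u)-2\int_0^ur'\psi=H_k(u)$. Hence

$$\hat\theta_k-\theta_k=\frac2m\sum_j\{\psi(V_j)-E\psi(V)\}-\frac1n\sum_l\{H_k(U_l)-EH_k(U)\}+o_P(m^{-1/2}).$$

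The central limit theorem gives (i). Taking logarithms in (1) gives

$$\frac{\hat h}{h_{\rm AMISE}}-1=\frac15\left\{\frac{\lambda(\hat\theta_0-\theta_0)}{1+\lambda\theta_0}-\frac{\hat\theta_2-\theta_2}{\theta_2}\right\}+o_P(m^{-1/2}),$$

and (ii) follows.

For optimality, take the paths of Lemma 1 with $\epsilon_0=\epsilon_1=m^{-1/2}$, and transport them to the original scale by the quantile function of $F_0$. They stay in the model, because smooth multipliers and smooth changes of variable preserve $H^s$. They are locally asymptotically normal with squared norm $\lambda^{-1}\int\alpha_0^2+\int\alpha_1^2r$.

The admissible $\alpha_0$ and $\alpha_1$ are dense in the respective spaces of centred square integrable functions. By Lemma 1, the derivatives of $\theta_k$ and $\log h_{\rm AMISE}$ therefore have squared dual norms equal to the variances in (i) and (ii). By the convolution theorem (van der Vaart and Wellner 1996, Theorem 3.11.2), the limit law of every regular estimator is the centred normal law with that variance convolved with another distribution. □

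## References

Berrett, T. B., Samworth, R. J. (2023). Efficient functional estimation and the super-oracle phenomenon. *The Annals of Statistics*, *51*, 668–690.

Bickel, P. J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, *50*, 381–393.

Birgé, L., Massart, P. (1995). Estimation of integral functionals of a density. *The Annals of Statistics*, *23*, 11–29.

Chagny, G., Lacour, C. (2015). Optimal adaptive estimation of the relative density. *TEST*, *24*, 605–631.

Ćwik, J., Mielniczuk, J. (1993). Data-dependent bandwidth choice for a grade density kernel estimate. *Statistics & Probability Letters*, *16*, 397–405.

Dixon, W. J. (1940). A criterion for testing the hypothesis that two samples are from the same population. *The Annals of Mathematical Statistics*, *11*, 199–204.

Fan, J., Marron, J. S. (1992). Best possible constant for bandwidth selection. *The Annals of Statistics*, *20*, 2057–2070.

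Han, Y., Jiao, J., Weissman, T. (2020). Minimax estimation of divergences between discrete distributions. *IEEE Journal on Selected Areas in Information Theory*, *1*, 814–823.

Holzmann, H., Meister, A. (2026). Local polynomial density ratio estimation. arXiv:2609.38412.

Krishnamurthy, A., Kandasamy, K., Póczos, B., Wasserman, L. (2014). Nonparametric estimation of Rényi divergence and friends. *Proceedings of the 31st International Conference on Machine Learning*, 919–927.

Molanes-López, E. M., Cao, R. (2008). Plug-in bandwidth selector for the kernel relative density estimator. *Annals of the Institute of Statistical Mathematics*, *60*, 273–300.

Moran, S., Snir, M., Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, *32*, 938–949.

Stein, V., de Frutos, J. M. (2026). Approximating $f$-divergences with rank statistics. arXiv:2601.22784.

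Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wu, Y., Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, *62*, 3702–3720.
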